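\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{infA}{(Informal) Theorem \ref{thm:main}}
\newtheorem*{infB}{(Informal) Theorem \ref{thm:regret}}
\newtheorem*{infC}{(Informal) Theorem \ref{thm:memory}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sk}{sk}

\title{Learning what to remember in superposition}
\author{Claude}
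\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner that receives a stream of facts and questions and competes with $N$ recurrent memories. Each memory is an $M\times D$ matrix that is updated linearly with arbitrary input-dependent gates, as in linear attention and the delta rule. Running all of them takes $NMD$ numbers. We show that $N$ and $D$ need not multiply. Our learner stores $(1+\varepsilon)MD+\widetilde O(M^2+NM/\varepsilon^2)$ numbers and has no oracle for the experts' states, answers or losses. On any bounded stream with $T$ questions, its expected squared loss exceeds that of the best expert by $O(\varepsilon^{-1}M\log N\log T)$. The learner does not estimate the losses to anything like this accuracy. Instead, we show that whenever its estimates are unreliable, it can do better than the experts it follows by enough to cover the error. We prove that the regret is optimal for fixed $\varepsilon$, and that both the $MD$ and the $NM$ term in the memory are necessary, up to logarithmic factors.
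\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

An agent that runs for a long time sees more than it can keep, and it finds out what mattered only when questions arrive. \citet{bm22} turned this into an online learning problem. In their model each of $N$ experts keeps a list of $M$ facts, and the learner wants to match the best expert with about the memory of one. If the best expert makes $\OPT$ mistakes, their learner makes $O(\OPT\log N+M\log N)$. It needs either an oracle for the experts' lists, or experts that rank facts by a fixed value.

The recurrent architectures that motivate this question do not keep lists. They write facts on top of one another, let them decay, and recover them approximately. We study such memories. An expert holds a matrix $H$ with $M$ rows, each a vector in $\R^D$, and the stream contains two kinds of items:
\begin{itemize}
\item a \emph{fact}, on which the expert replaces $H$ by $AH+B$;
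\item a \emph{question}, which the expert answers with $H^\top c$, paying the squared error.
\end{itemize}
The quantities $A$, $B$ and $c$ may depend in any way on the expert and on the current item. A learner that runs all the experts can come within $O(\log N)$ of the best total loss \citep{cbl06}, but it stores $NMD$ numbers. We ask whether logarithmic regret is possible for a learner that has room to run little more than one of them.

\paragraph{Three obstacles:} The first two are the counterparts of the difficulties identified by \citet{bm22}.
\begin{enumerate}
\item The losses of the experts are unknown. The learner can run each expert on $k$ random projections of the data. This estimates the total losses up to a relative error of about $1/\sqrt k$. The resulting uncertainty, about $T/\sqrt k$ after $T$ questions, grows linearly.
\item The learner cannot simply switch to a new expert. That expert's state is a mixture of facts that have gone by.
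\item A learner that follows one expert at a time has regret $\Omega(\sqrt T)$, even if it sees all losses and switches for free. The usual remedy is to average the answers of all the experts, and these answers are not available.
\end{enumerate}

\subsection{Our Contributions}

Our main result overcomes all three obstacles. In the informal statements, states and gates are polynomially bounded in $T$.

\begin{infA}
For every $\varepsilon\in(0,1]$ there is a learner that uses no oracle, stores $(1+\varepsilon)MD+O(M^2+NM\varepsilon^{-2}\log^4(NT))$ numbers, and has expected loss at most
\[
\OPT+O(\varepsilon^{-1}M\log N\log T).
\]
\end{infA}

The coefficient of $\OPT$ is exactly $1$. When $D$ is large, the whole memory of the learner is $1+\varepsilon+o(1)$ times that of one expert.

The main idea is that the error of a sketch can be turned into a gain. Suppose that random projections disagree about which of two experts is better. Then each expert is better in many directions of $\R^D$. A learner that runs both, and learns separately in each direction which one to trust, does better than their average. The gain and the sketching error are proportional to the same quantity, and with polylogarithmically many projections the gain is the larger. We combine this with weights that change rarely, so that the same gain also pays for every switch of expert.

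We then show that the result cannot be substantially improved. The lower bounds hold for all learners whose memory is counted in bits. They also hold for a class of learners with real-valued memory that includes ours.

\begin{infB}
A learner with memory $O(MD)$ has regret $\Omega(M\log N\log T)$. A learner with memory $MD/4$ has regret $\Omega(T)$.
\end{infB}

\begin{infC}
A learner with memory $S\le NM/200$ has regret $\widetilde\Omega(NM^2/S)$, even if $D=1$ and some expert has no loss.
\end{infC}

Thus, for $M\le N+D$, the memory needed for regret $\widetilde O(M)$ is $M(N+D)$ up to logarithmic factors. In particular, the $O(N)$ auxiliary state that suffices for the value-based experts of \citet{bm22} does not suffice here.

\subsection{Related Work}

The model and the problem come from \citet{bm22}. So do the idea of changing weights lazily and the tree of experts in the proof of Theorem~\ref{thm:regret}. Their algorithms are deterministic and are charged for mistakes. Ours is randomized and is charged for squared error.

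\citet{bb00} showed how to combine stateful algorithms by following a random one and switching rarely; see also \citet{gvw10} and \citet{dm19}. These methods observe the losses of all the algorithms and have regret of order $\sqrt T$. \citet{sb23} obtain constant regret for exp-concave losses by mixing two independently sampled experts, and they use optimistic loss estimates. We borrow both devices. Their experts have no state, and their regret is polynomial in $N$ when few losses are observed. \citet{asi26} obtain regret $\widetilde O(\sqrt T)$ while following only polylogarithmically many distinct experts, by collecting gains from experts that are rising. This is the closest precedent we know for our accounting. Their learner sees all losses exactly.

A line of work starting with \citet{swxz22} bounds the memory used to track the performance of the experts \citep{pz23,pr23}. There the experts' advice is supplied in every round. Here the expense lies in producing it.

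\citet{hw13} and \citet{agw20} aggregate dynamical models and Kalman filters, keeping a state for each model. Memory-efficient predictors are known for time-invariant linear systems \citep{rah26}, whereas our gates may change arbitrarily in every round.

Several of our tools are standard. We recover an expert's state by a form of online ridge regression \citep{vovk01,aw01,zk13}. Our projections are those of \citet{hutchinson89} and \citet{ams99}, and our random basis is that of \citet{ac09}. The proof of Theorem~\ref{thm:memory} is in the spirit of multi-instance randomness extraction \citep{gwz23}.

\section{Setting}

There are $N\ge2$ experts. Expert $e$ has a state $H^e\in\R^{M\times D}$, initially zero. We write $|\cdot|$ for the Euclidean norm. Figure~\ref{fig:model} gives the protocol.

\begin{figure}[h!]
\begin{tcolorbox}
In each round, one of the following happens.
\begin{enumerate}
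\item \textbf{Teaching.} The adversary shows a fact. It specifies matrices $A^e\in\R^{M\times M}$ and $B^e\in\R^{M\times D}$ for every expert $e$, and $H^e$ becomes $A^eH^e+B^e$.
\item \textbf{Evaluation.} The adversary shows a question. It specifies a vector $c^e\in\R^M$ for every expert $e$.
\begin{enumerate}
\item Expert $e$ answers $\hat y^e=(H^e)^\top c^e$. This answer is never shown to the learner.
\item The learner answers $p\in\R^D$ and then sees the true answer $y\in\R^D$.
\item The learner loses $|y-p|^2$ and expert $e$ loses $|y-\hat y^e|^2$.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}
\caption{Online question answering with linear recurrent experts}
\label{fig:model}
\end{figure}

The learner can read an item only during its round. The stream is fixed in advance, independently of the learner's coins. It contains any number of facts and at most $T\ge2$ questions. We number the questions by $t$, and write $H^e_t,c^e_t,\hat y^e_t,p_t,y_t$ for the values at question $t$. Question $0$ stands for the start of the stream. For $s<t$, let $\Phi^e_{t,s}$ be the product of the matrices $A^e$ shown between questions $s$ and $t$, with later ones on the left.

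\begin{assumption}[Bounded Stream]\label{ass:bounded}
There is a $K\ge1$ such that, for all $e$ and all $0\le s<t$,
\[
|y_t|\le1,\qquad |\hat y^e_t|\le1,\qquad \|H^e_t\|_F\le K,\qquad |(\Phi^e_{t,s})^\top c^e_t|\le K .
\]
\end{assumption}

The learner knows $K$ and $T$. Both enter our bounds only through logarithms. The last condition holds whenever $\|A^e\|_{\rm op}\le1$ and $|c^e|\le K$, so we do not assume that the experts forget.

\begin{definition}[Memory and Regret]
The memory of a learner is the total amount of data that it carries from one round to the next. Let $L_e=\sum_t|y_t-\hat y^e_t|^2$ and $\OPT=\min_eL_e$. The regret of the learner is $\E\sum_t|y_t-p_t|^2-\OPT$.
\end{definition}

In the upper bound we count memory in real numbers and assume exact arithmetic. We do not analyze rounding.

\begin{remark}[Examples]
Let a fact have key $x$ and value $v$, each of which may be computed differently by each expert. Linear attention \citep{kvpf20} has $A=I$ and $B=xv^\top$. Its gated versions \citep{dg24,ywspk24} take $A$ scalar or diagonal. The delta rule \citep{sis21} has $A=I-\beta xx^\top$ and $B=\beta xv^\top$. A list of facts is the case in which $A$ erases a row, $B$ writes an answer into it, and $c$ selects a row. Gates that depend on $H$, or that act differently on its columns, are not covered.
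\end{remark}

\section{Upper Bound: Restarting an Expert}

We begin with the second obstacle. Suppose that the learner decides, just after question $s$, to start running expert $e$. All later answers of $e$ are known affine functions of the unknown matrix $H^e_s$, so this matrix can be learned by regression. Algorithm~\ref{alg:copy} does this in place, with $MD+M^2$ numbers. We call it a \emph{copy} of $e$.

\begin{algorithm}[h!]
\SetArgSty{textrm}
\caption{A copy of expert $e$}
\label{alg:copy}
Set $\hat H=0$ and $P=K^2I$.\\
\textbf{On a fact:} set $\hat H=A^e\hat H+B^e$ and $P=A^eP(A^e)^\top$.\\
\textbf{On a question} with $c=c^e$: set $\tilde y=\hat H^\top c$ and $\lambda=c^\top Pc$, and answer $g=\tilde y/(1+\lambda)$.\\
\textbf{On seeing} $y$: set $\hat H=\hat H+Pc\,(y-\tilde y)^\top/(1+\lambda)$, and then $P=P-Pcc^\top P/(1+\lambda)$.
\end{algorithm}

We will need its guarantee separately in each direction. Let
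\[
C=1+M\ln(1+K^4T).
\]

\begin{lemma}[Cost of a Restart]\label{lem:copy}
Start a copy of $e$ just after question $s$, and let $W=\{s+1,\dots,s'\}$. There is a matrix $R\succeq0$ with $\tr R\le C$, depending only on $e$, $W$ and the stream, such that for all $u\in\R^D$
\[
\sum_{t\in W}\ip{u}{y_t-g_t}^2\le\sum_{t\in W}\ip{u}{y_t-\hat y^e_t}^2+u^\top Ru .
\]
\end{lemma}

The proof is in Section~\ref{sec:pfcopy}. Algorithm~\ref{alg:copy} treats the columns of $\hat H$ alike and linearly. Hence, for a matrix $U\in\R^{D\times d}$, running it with $B^eU$ and $U^\top y$ in place of $B^e$ and $y$ produces the answers $U^\top g_t$. This \emph{projected copy} needs only $Md+M^2$ numbers.

\section{Upper Bound: Linear Recurrent Experts}

Lemma~\ref{lem:copy} puts a price of $C$ on each switch. It remains to decide whom to follow from inaccurate estimates, and to pay for both the switches and the inaccuracy.

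\begin{remark}[Sketching error and gain]
Over an interval, the difference between the losses of two experts is the trace of a symmetric matrix $Q$. The difference in direction $u$ is $u^\top Qu$. A random sign vector $s$ gives the unbiased estimate $s^\top Qs$ of $\tr Q$. The average of $k$ such estimates has error about $\E|s^\top Qs|/\sqrt k$, which can be far larger than $|\tr Q|$. Now take an $\alpha$ fraction of a random orthonormal basis, and use the better expert in each of these directions. This improves on the mean loss of the two experts by about $\alpha\,\E|s^\top Qs|$. So the gain exceeds the error once $k\gg1/\alpha^2$.

The learner collects this gain only from the two experts it is running, while it needs to compare itself with all $N$. We therefore give every expert an optimistic bonus that covers its own sketching error. The total cost of the bonuses is an average under the current weights, and two sampled experts can pay for an average.
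\end{remark}

\begin{theorem}[Upper Bound]\label{thm:main}
For every $\varepsilon\in(0,1]$, Algorithm~\ref{alg:main} uses memory
\[
(1+\varepsilon)MD+O\big(M^2+NM\varepsilon^{-2}\log^4(NT)\big)
\]
and has regret $O(\varepsilon^{-1}M\log N\log(KT))$ on every stream satisfying Assumption~\ref{ass:bounded}.
\end{theorem}

The proof is in Section~\ref{sec:pfmain}. The rest of this section describes the algorithm.

\subsection{Dueling Lazy Weights algorithm}

\paragraph{Parameters.} Let $D'$ be the least power of two with $D'\ge D$. We view $\R^D$ as a subspace of $\R^{D'}$ by padding with zeros. Set
\begin{gather*}
d=\lceil\varepsilon D/3\rceil,\qquad \alpha=d/D'\in[\varepsilon/6,1],\qquad \delta=\alpha/2000,\qquad \Delta=15000\,C,\qquad \eta=\delta/\Delta,\\
\theta=\delta/108,\qquad q=2\lceil\ln(2NT^2)\rceil,\qquad k=\lceil30q^3/\theta^2\rceil,\qquad h=\lceil\ln 2T\rceil,\qquad Y^2=6h/D'.
\end{gather*}
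We have not optimized the constants. Draw independent vectors $s_0,s_1,\dots,s_k\in\{\pm1\}^{D'}$, each with uniform, $2q$-wise independent entries. Each is stored as a seed of $O(q)$ integers of $O(\log D')$ bits, using a random polynomial over a finite field.

\paragraph{Sketches and weights.} The vectors $s_1,\dots,s_k$ are the \emph{probes}. For every expert we maintain the $M\times k$ matrix $F^e=H^e[s_1\cdots s_k]$. From it we compute the vector $\ell^e\in\R^k$ with entries $\ell^e_j=\ip{s_j}{y-\hat y^e}^2$. For $x\in\R^k$ write
\[
\avg(x)=\frac1k\sum_jx_j,\qquad \|x\|=\frac1k\sum_j|x_j| .
\]
Expert $e$ has a weight $v(e)$ and a score $z^e\in\R^k$. The score records how much better $e$ has done than the weighted average, on each probe, since its weight last changed. The weight changes only when $\|z^e\|$ reaches $\Delta$. We then say that $e$ is \emph{reviewed}. A review can occur even when $\avg(z^e)=0$, because the probes disagree.

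\paragraph{Duels.} The learner holds two experts $I$ and $J$, drawn independently according to the weights. It runs one full copy of $I$, the \emph{main copy}. Let $u_1,\dots,u_{D'}$ be the rows of the $D'\times D'$ Hadamard matrix, multiplied entrywise by $s_0$ and divided by $\sqrt{D'}$. They form an orthonormal basis. A \emph{duel} consists of fresh copies of $I$ and of $J$, both projected onto $u_1,\dots,u_d$.

In each direction $i\le d$, the duel combines its two copies by exponential weights. It clips their answers and the outcome $\ip{u_i}{y}$ to $[-Y,Y]$, and it outputs the weighted mean $a_i$ of the clipped answers. The two weights start equal. After each question, each is multiplied by $\exp(-x^2/(8Y^2))$, where $x$ is the difference between that copy's clipped answer and the clipped outcome. Only the ratio of the two weights is stored.

\begin{algorithm}[h!]
\SetArgSty{textrm}
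\caption{Dueling Lazy Weights algorithm}
\label{alg:main}
Set $v(e)=1$, $z^e=0$ and $F^e=0$ for all $e$. Let $\pi$ be uniform.\\
Draw $I,J\sim\pi$ independently. Start the main copy and a duel.\\
\For{each round}{
\uIf{the adversary teaches}{
Set $F^e=A^eF^e+B^e[s_1\cdots s_k]$ for all $e$. Update the three copies.
}
\Else{
Let $g$ be the answer of the main copy and $a_1,\dots,a_d$ the outputs of the duel.\\
Answer with the projection of $g+\sum_{i\le d}(a_i-\ip{u_i}{g})u_i$ onto the unit ball of $\R^D$.\\
Receive $y$. Update the three copies and the weights inside the duel.\\
Set $\bar\ell=\sum_e\pi(e)\ell^e$, and $z^e=z^e+\bar\ell-\ell^e$ for all $e$.\\
\For{each $e$ with $\|z^e\|\ge\Delta$}{
Review $e$: set $v(e)=v(e)\exp(\eta\avg(z^e)+\delta^2)$, and then $z^e=0$.
}
Let $\pi'$ be $v$ normalized to sum to $1$.\\
Keep $I$ with probability $\min\{1,\pi'(I)/\pi(I)\}$. Otherwise redraw it with probabilities proportional to $(\pi'-\pi)_+$. Do the same for $J$, independently. Set $\pi=\pi'$.\label{ln:move}\\
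If $I$ changed, start a new main copy.\\
If $I$ or $J$ changed, or $J$ was reviewed, start a new duel.
}
}
\end{algorithm}

\section{Lower Bounds}

A single real number can encode a whole stream, so a lower bound has to restrict what the learner stores. Our bounds hold under either of two restrictions.

\begin{definition}[Learner of Size $S$]\label{def:size}
A learner has size $S$ if one of the following holds on all streams.
\begin{enumerate}
\item Its memory consists of $S$ bits.
\item Its memory consists of $S$ real numbers. After any run of consecutive facts, these numbers are an affine function of the matrices $B^e$ shown in the run. The function may depend on the learner's coins, on its memory before the run, and on the matrices $A^e$ shown in the run.
\end{enumerate}
In both cases the learner has free access to its coins, and its updates on questions are arbitrary.
\end{definition}

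Algorithm~\ref{alg:main} is a learner of the second kind. In the next two theorems, $c_0$ is a sufficiently large absolute constant, and the stated regret is attained on a stream satisfying Assumption~\ref{ass:bounded}.

\begin{theorem}[Lower Bound: Regret]\label{thm:regret}
Let $D\ge c_0\log(NT)$ and $K\ge\sqrt M$. Consider a learner of size $S\ge1$, and let $\kappa=\lceil4S/(MD)\rceil$.
\begin{enumerate}
\item If $2\le\kappa\le N$ and $T\ge(2M\log_2N)^2$, its regret is $\Omega(M\log T\log N/\log\kappa)$.
\item If $\kappa=1$ and $T\ge M$, its regret is $\Omega(T)$.
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$ and large $D$, Algorithm~\ref{alg:main} has $\kappa=O(1)$. So Theorems~\ref{thm:main} and~\ref{thm:regret} match up to a constant factor when $K$ is polynomial in $T$. In the proof (Section~\ref{sec:pfregret}), the adversary makes the learner miss the state of the best expert $\log_\kappa N$ times. Each time, the learner has to estimate that state from noisy answers.

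\begin{theorem}[Lower Bound: Memory]\label{thm:memory}
Let $D\ge1$, $M\ge c_0\log N$ and $K\ge(NM)^{c_0}$. Every learner of size $S$ with $M\le S\le NM/200$ has regret
\[
\Omega\Big(\min\Big\{T,\ \frac{NM^2}{S\log(NM)}\Big\}\Big)
\]
on a stream with $\OPT=0$.
\end{theorem}

In the proof (Section~\ref{sec:pfmemory}), each expert's answer is the small difference of two large numbers, one of which depends on the whole state. A learner that has kept only a small part of that state cannot tell whether the expert is right.

We do not know whether the term $M^2$ in Theorem~\ref{thm:main} is necessary, or whether the dependence on $\varepsilon$ is optimal.

\section{Proofs}

We prove Lemma~\ref{lem:copy} first, since Theorem~\ref{thm:main} uses it. The two lower bounds follow.

\subsection{Proof for Lemma \ref{lem:copy}}\label{sec:pfcopy}

Drop the superscript $e$. Let $\Theta=H_s$ and $x_t=\Phi_{t,s}^\top c_t$. Let $O_t$ be the state the expert would have at question $t$ if its state were set to zero after question $s$. By linearity, $\hat y_t=O_t^\top c_t+\Theta^\top x_t$. With sums over $s<\tau\le t$, define
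\[
\Sigma_t=K^{-2}I+\sum_\tau x_\tau x_\tau^\top,\qquad
\Theta_t=\Sigma_t^{-1}\sum_\tau x_\tau(y_\tau-O_\tau^\top c_\tau)^\top .
\]
By induction and the Sherman--Morrison formula, just before question $t$ the copy has
\[
\hat H=O_t+\Phi_{t,s}\Theta_{t-1},\qquad P=\Phi_{t,s}\Sigma_{t-1}^{-1}\Phi_{t,s}^\top .
\]
Hence $\tilde y_t=O_t^\top c_t+\Theta_{t-1}^\top x_t$ and $\lambda_t=x_t^\top\Sigma_{t-1}^{-1}x_t$.

Fix $u$. For $w\in\R^M$ let
\[
f_t(w)=K^{-2}|w|^2+\sum_{s<\tau\le t}\big(\ip{u}{y_\tau-O_\tau^\top c_\tau}-\ip{w}{x_\tau}\big)^2 .
\]
This quadratic is minimized at $\Theta_tu$. Writing $w=\Theta_{t-1}u+w'$ gives
\[
f_t(w)=\min f_{t-1}+w'^\top\Sigma_{t-1}w'+\big(\ip{u}{y_t-\tilde y_t}-\ip{w'}{x_t}\big)^2 .
\]
Minimizing over $w'$ shows that $\min f_t=\min f_{t-1}+\ip{u}{y_t-\tilde y_t}^2/(1+\lambda_t)$. Therefore
\[
\sum_{t\in W}\frac{\ip{u}{y_t-\tilde y_t}^2}{1+\lambda_t}=\min f_{s'}\le f_{s'}(\Theta u)=K^{-2}|\Theta u|^2+\sum_{t\in W}\ip{u}{y_t-\hat y_t}^2 .
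\]
Next, $y_t-g_t=\frac1{1+\lambda_t}(y_t-\tilde y_t)+\frac{\lambda_t}{1+\lambda_t}y_t$. By convexity of the square, the claimed inequality holds with
\[
R=K^{-2}\Theta^\top\Theta+\sum_{t\in W}\frac{\lambda_t}{1+\lambda_t}\,y_ty_t^\top .
\]
Finally, $\det\Sigma_t=(1+\lambda_t)\det\Sigma_{t-1}$ and $K^2\Sigma_{s'}\preceq(1+K^4T)I$. Thus
\[
\tr R\le1+\sum_{t\in W}\ln(1+\lambda_t)=1+\ln\det(K^2\Sigma_{s'})\le C . \tag*{\qed}
\]

\subsection{Proof for Theorem \ref{thm:main}}\label{sec:pfmain}

We may assume that there are exactly $T$ questions, by appending questions with $c^e=0$ and $y=0$. Let $r^e_t=y_t-\hat y^e_t$. For experts $f,e$ and an interval $W$ of questions, define
\[
Q^{f,e}_W=\sum_{t\in W}\big(r^f_t(r^f_t)^\top-r^e_t(r^e_t)^\top\big).
\]
Its trace is the loss of $f$ on $W$ minus that of $e$. For a symmetric matrix $Q$, let $\sk(Q)=(s_j^\top Qs_j)_{j=1}^k$. Then $\sk(Q^{f,e}_W)=\sum_{t\in W}(\ell^f_t-\ell^e_t)$. By a \emph{random sign vector} we mean one with uniform, $2q$-wise independent entries.

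\begin{lemma}[Good Probes]\label{lem:probes}
With probability at least $1-1/T$, the probes satisfy the following for all $e,f,t,W$, where $Q=Q^{f,e}_W$.
\begin{enumerate}
\item[(a)] $\|\ell^e_t\|\le5$.
\item[(b)] $|\tr Q-\avg(\sk(Q))|\le(\delta/6)\|\sk(Q)\|$.
\item[(c)] $\|\sk(Q)\|\le18\,\E_s|s^\top Qs|$ for every random sign vector $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a symmetric $Q$. Let $X=s^\top Qs$ for a random sign vector $s$, and let $\nu^2=\E X^2$. Then $\E X=\tr Q$. The moments $\E X^p$ with $p\le q$ are the same as for independent signs. So the hypercontractive inequality for polynomials of degree two \citep[Theorem 9.21]{odonnell14} gives $(\E X^p)^{1/p}\le(p-1)\nu$ for even $p\le q$. By H\"older's inequality, $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$. Hence
\begin{equation}\label{eq:l1}
\nu/9\le\E|X|\le\nu .
\end{equation}

Let $X_1,\dots,X_k$ be independent copies of $X$, or independent copies of $|X|$. Symmetrization, Khintchine's inequality and Minkowski's inequality give
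\[
\Big\|\sum_j(X_j-\E X_j)\Big\|_{L^q}\le2\sqrt q\,\Big\|\Big(\sum_jX_j^2\Big)^{1/2}\Big\|_{L^q}\le2q^{3/2}\sqrt k\,\nu .
\]
By Markov's inequality and the choice of $k$, their average is within $\theta\nu$ of its mean, except with probability $\exp(-q)$. Apply both versions to all matrices $Q^{f,e}_W$ and $r^e_t(r^e_t)^\top$. There are at most $2N^2T^2$ of them, so the total failure probability is at most $4N^2T^2\exp(-q)\le1/T$.

Suppose that no failure occurs. By \eqref{eq:l1}, each of these matrices satisfies $\nu/18\le\|\sk(Q)\|\le2\nu$. The lower bound gives (b), since $18\theta=\delta/6$. The upper bound and \eqref{eq:l1} give (c). For $Q=r^e_t(r^e_t)^\top$ we have $\E|X|=|r^e_t|^2\le4$, so $\nu\le36$ and $\|\ell^e_t\|\le4+36\theta\le5$.
\end{proof}

Until the last step of the proof, we fix probes with these properties. The weights, scores and reviews depend only on the probes and the stream, so they are now deterministic.

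Write $v_t,\pi_t,z^e_t,I_t,J_t$ for the values just before question $t$, and $V_t=\sum_ev_t(e)$. Let $\tilde z^e_t=z^e_t+\bar\ell_t-\ell^e_t$ be the score that is tested for review at question $t$. Then $\|z^e_t\|<\Delta$ and, by (a), $\|\tilde z^e_t\|\le\Delta+10\le2\Delta$. We will express all costs and gains through the weight of the reviewed experts,
\[
\mu_t=\sum_{e\text{ reviewed at }t}\pi_t(e),\qquad \mu=\sum_t\mu_t .
\]

\begin{lemma}[Switches]\label{lem:switch}
We have $|V_{t+1}-V_t|\le4\delta\mu_tV_t$. The experts $I_t$ and $J_t$ are independent with law $\pi_t$, and each changes at most $4\delta\mu$ times in expectation. The expected number of duels is at most $1+2\mu$.
\end{lemma}

\begin{proof}
A review multiplies a weight by $\exp(x)$ with $|x|\le2\delta+\delta^2\le3\delta$. Hence $\sum_e|v_{t+1}(e)-v_t(e)|\le4\delta\mu_tV_t$. This gives the first claim, and it bounds the total variation distance between $\pi_t$ and $\pi_{t+1}$ by $4\delta\mu_t$. Line~\ref{ln:move} is a maximal coupling of these two laws, which gives the second claim. The probability that $J_t$ is reviewed at $t$ is $\mu_t$. So the expected number of duels is at most $1+\mu+8\delta\mu$.
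\end{proof}

Let $\bar L=\sum_t\sum_e\pi_t(e)|r^e_t|^2$. This would be the expected loss of following $I_t$ if its state were known. The next lemma compares it with the true loss of any expert.

\begin{lemma}[Loss of the Sampled Expert]\label{lem:sampled}
For every expert $e$,
\[
\bar L\le L_e+(\ln N+2)/\eta+22\delta\Delta\mu .
\]
\end{lemma}

\begin{proof}
Let $n_e$ be the number of reviews of $e$, and let $G_e=\sum_t\avg(\bar\ell_t-\ell^e_t)$.

We first bound $G_e$ using the potential
\[
\Psi_t=\sum_fv_t(f)\big(1+\eta\avg(z^f_t)\big).
\]
The term of $f$ is at least $v_t(f)/2$, and $\Psi_1=N$. Replacing every $z^f_t$ by $\tilde z^f_t$ does not change the potential, by the definition of $\bar\ell_t$. A review of $f$, with exponent $x=\eta\avg(\tilde z^f_t)+\delta^2$, then adds
\[
v_t(f)\big(\exp(x)-1-x+\delta^2\big)\le v_t(f)(x^2+\delta^2)\le10\delta^2v_t(f).
\]
So $\Psi_{t+1}\le(1+20\delta^2\mu_t)\Psi_t$, and $v_{T+1}(e)\le2N\exp(20\delta^2\mu)$. On the other hand,
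\[
\ln v_{T+1}(e)=\eta G_e-\eta\avg(z^e_{T+1})+\delta^2n_e\ge\eta G_e-\delta+\delta^2n_e .
\]
Since $\delta^2/\eta=\delta\Delta$, we obtain
\begin{equation}\label{eq:potential}
G_e+\delta\Delta n_e\le(\ln N+1)/\eta+20\delta\Delta\mu .
\end{equation}

We now pass from sketched losses to true losses. Cut the sequence of questions after $t$ whenever $e$ is reviewed at $t$, or $I_t$ is reviewed at $t$, or $I_{t+1}\ne I_t$. By Lemma~\ref{lem:switch}, the expected number of pieces is at most $1+n_e+2\mu$. On a piece $W=\{a,\dots,b\}$, the expert $I_t$ is some fixed $f$, and neither $e$ nor $f$ is reviewed before $b$. Thus
\[
\sk(Q^{f,e}_W)=(\tilde z^e_b-z^e_a)-(\tilde z^f_b-z^f_a),
\]
which has norm at most $6\Delta$. By (b), $\tr Q^{f,e}_W\le\avg(\sk(Q^{f,e}_W))+\delta\Delta$. Summing over the pieces and taking expectations gives
\[
\bar L-L_e\le G_e+\delta\Delta(1+n_e+2\mu).
\]
The lemma follows from \eqref{eq:potential} and $\delta\Delta\le1/\eta$.
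\end{proof}

The term $n_e$, which may be much larger than $\mu$, was cancelled by the bonus $\delta^2$. What remains is proportional to $\mu$, and $\mu$ can grow linearly with $T$. We now show that the disagreement within duels grows in the same proportion. Identify a duel with its interval $W$ of questions, and write $Q_W=Q^{I,J}_W$, where $I$ and $J$ are its two experts.

\begin{lemma}[Disagreement in Duels]\label{lem:gain}
$\E\sum_{\text{duels }W}\|\sk(Q_W)\|\ge(1-4\delta)\Delta\mu$.
\end{lemma}

\begin{proof}
For $x,x'\in\R^k$ write $x\cdot x'=\frac1k\sum_jx_jx'_j$. Let $\sigma^e_t\in\{\pm1\}^k$ be the sign pattern of $\tilde z^e_{t'}$, where $t'\ge t$ is the next review of $e$. If there is no such review, let $\sigma^e_t=0$. These vectors are deterministic. A review of $J_t$ ends the duel, so $\sigma^{J_t}_t$ is constant during each duel. Since $\|x\|\ge\sigma\cdot x$ for all $\sigma\in[-1,1]^k$,
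\[
\E\sum_W\|\sk(Q_W)\|\ge\E\sum_t\sigma^{J_t}_t\cdot(\ell^{I_t}_t-\ell^{J_t}_t)=\sum_tb_t,
\qquad b_t=\sum_e\pi_t(e)\,\sigma^e_t\cdot(\bar\ell_t-\ell^e_t).
\]

Let $\Gamma_t=\sum_ev_t(e)\,\sigma^e_t\cdot z^e_t$. Then $\Gamma_1=\Gamma_{T+1}=0$ and $|\Gamma_t|\le\Delta V_t$. Moreover,
\[
\Gamma_t+V_tb_t=\sum_ev_t(e)\,\sigma^e_t\cdot\tilde z^e_t .
\]
On the right, an expert reviewed at $t$ contributes $v_t(e)\|\tilde z^e_t\|\ge\Delta v_t(e)$. The other experts together contribute exactly $\Gamma_{t+1}$. Hence $b_t\ge\Delta\mu_t+(\Gamma_{t+1}-\Gamma_t)/V_t$. Summation by parts and Lemma~\ref{lem:switch} give
\[
\sum_t\frac{\Gamma_{t+1}-\Gamma_t}{V_t}=\sum_t\frac{\Gamma_{t+1}}{V_{t+1}}\cdot\frac{V_{t+1}-V_t}{V_t}\ge-4\delta\Delta\mu . \qedhere
\]
\end{proof}

The duels turn this disagreement into a reduction of the loss.

\begin{lemma}[Loss of the Learner]\label{lem:learner}
$\E\sum_t|y_t-p_t|^2\le\bar L+95C+141\alpha C\mu-\alpha\Delta\mu/40$.
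\end{lemma}

\begin{proof}
Projecting onto the unit ball does not increase the loss. So
\begin{equation}\label{eq:split}
|y_t-p_t|^2\le\sum_{i>d}\ip{u_i}{y_t-g_t}^2+\sum_{i\le d}\big(\ip{u_i}{y_t}-a_{t,i}\big)^2 .
\end{equation}
The sequences $I_t,J_t$ and the restart times are independent of $s_0$. Each $\sqrt{D'}u_i$ is a random sign vector. In particular, $\E\,u_i^\top Ru_i=\tr R/D'$ for every fixed matrix $R$.

\emph{Directions $i>d$.} Apply Lemma~\ref{lem:copy} to each main copy, and count these copies by Lemma~\ref{lem:switch}. Summed over $t$, the first term of \eqref{eq:split} has expectation at most
\begin{equation}\label{eq:main}
(1-\alpha)\bar L+C(1+4\delta\mu).
\end{equation}

\emph{Clipping.} Let $\xi=\ip{u_i}{y_t}$, and let $\bar\xi$ be its clipped value. For $|a|\le Y$ we have $(\xi-a)^2\le(\bar\xi-a)^2+4\xi^2\mathbf 1\{|\xi|>Y\}$. Since $h\le q$, Khintchine's inequality gives $\E\xi^{2h}\le(2h/D')^h=(Y^2/3)^h$. Therefore
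\[
\E\big[\xi^2\mathbf 1\{|\xi|>Y\}\big]\le Y^{2-2h}\,\E\xi^{2h}\le Y^2/(2T).
\]
Also $h\le2C$, so $dY^2=6h\alpha\le12\alpha C$. Over all $t$ and all $i\le d$, replacing the outcomes by their clipped values thus costs at most $2dY^2\le24\alpha C$ in expectation.

\emph{Directions $i\le d$.} Fix a duel $W$ with experts $I$ and $J$. On $[-Y,Y]$ the squared loss is $1/(8Y^2)$-exp-concave. So on the clipped outcomes, exponential weights loses at most $8Y^2\ln2$ more than the better clipped copy \citep[Section 3.3]{cbl06}. Clipping both a copy's answer and the outcome does not increase that copy's loss. Let $R$ and $R'$ be the matrices given by Lemma~\ref{lem:copy} for the two copies. The loss of the duel in direction $i$, on the clipped outcomes, is then at most
\[
\min\Big\{\sum_{t\in W}\ip{u_i}{r^I_t}^2,\ \sum_{t\in W}\ip{u_i}{r^J_t}^2\Big\}+u_i^\top(R+R')u_i+8Y^2\ln2 .
\]
The minimum equals the mean of its two arguments minus $\frac12|u_i^\top Q_Wu_i|$. Sum over $i\le d$, take the expectation over $s_0$, and apply (c). The result is at most
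\[
\frac\alpha2\sum_{t\in W}\big(|r^I_t|^2+|r^J_t|^2\big)-\frac\alpha{36}\|\sk(Q_W)\|+70\alpha C .
\]
Now sum over the duels and use Lemmas~\ref{lem:switch} and~\ref{lem:gain}. Summed over $t$, the second term of \eqref{eq:split} has expectation at most
\[
\alpha\bar L-\frac\alpha{36}(1-4\delta)\Delta\mu+70\alpha C(1+2\mu)+24\alpha C .
\]
Adding \eqref{eq:main} proves the lemma, since $4\delta\le\alpha\le1$ and $(1-4\delta)/36\ge1/40$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Lemma~\ref{lem:learner} with Lemma~\ref{lem:sampled} for the best expert. The coefficient of $\mu$ is
\[
22\delta\Delta+141\alpha C-\frac{\alpha\Delta}{40}=\alpha\Delta\Big(\frac{22}{2000}+\frac{141}{15000}-\frac1{40}\Big)<0 .
\]
So for good probes the expected loss is at most $\OPT+(\ln N+2)/\eta+95C$. The probes fail to be good with probability at most $1/T$, and the loss is never more than $4T$. The regret is therefore at most
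\[
(\ln N+2)/\eta+95C+4=O(\varepsilon^{-1}M\log N\log(KT)).
\]

The main copy stores $MD+M^2$ numbers. The duel stores $2Md+d+2M^2$, and $2Md+d\le\varepsilon MD+3M$. The sketches, scores and weights take $O(NMk)$ numbers, and the seeds take $O(kq)$. Since $k=O(\varepsilon^{-2}\log^3(NT))$, the memory bound follows.
\end{proof}

\subsection{Proof for Theorem \ref{thm:regret}}\label{sec:pfregret}

In both lower bounds the stream is random, so we may fix the learner's coins. A \emph{summary of size $S$} of some data is either a function of the data with values in $\{0,1\}^S$, or an affine function of the data with values in $\R^S$.

\begin{lemma}[Estimating a Forgotten State]\label{lem:gauss}
Let $U_1,\dots,U_\kappa\in\R^{M\times D}$ have independent $\mathcal N(0,\sigma^2)$ entries. Let $Z$ be a summary of them of size $S\le\kappa MD/4$, and let $i\in[\kappa]$ be uniform and independent. Let $X$ consist of $j$ copies of $U_i$, with independent $\mathcal N(0,\sigma^2)$ noise added to every entry. Then every function $\hat U$ of $(Z,i,X)$ satisfies
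\[
\E\|\hat U-U_i\|_F^2\ge\frac{\sigma^2MD}{2(j+1)} .
\]
\end{lemma}

\begin{proof}
Suppose first that $Z$ is affine. Given $Z$, the matrices are jointly Gaussian with covariance $\sigma^2\Pi$, where $\Pi$ is an orthogonal projection of trace at least $\kappa MD-S$. The $i$th diagonal block of $\Pi$ has eigenvalues in $[0,1]$. Observing $X$ turns an eigenvalue $x$ into $x/(1+jx)\ge x/(1+j)$. Averaging over $i$, the error is at least $\sigma^2(MD-S/\kappa)/(j+1)$.

Suppose now that $Z$ has $S$ bits. Let $\iota_i$ be the mutual information between $U_i$ and $Z$, in nats. By independence, $\sum_i\iota_i\le S$. For fixed $i$, the variables $X$ and $Z$ are independent given $U_i$. Hence conditioning on $Z$ lowers the differential entropy of $U_i$ given $X$ by at most $\iota_i$. Given $X$ alone, the entries of $U_i$ are independent Gaussians of variance $\sigma^2/(j+1)$. Gaussians maximize entropy for a given second moment, so the error is at least
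\[
\frac{\sigma^2MD}{j+1}\exp\Big(-\frac{2\iota_i}{MD}\Big)\ge\frac{\sigma^2(MD-2\iota_i)}{j+1}.
\]
Averaging over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $\sigma^2=1/(16D)$. For the first part, let $\phi=\lfloor\log_\kappa N\rfloor$ and $n=\lfloor T/(M\phi)\rfloor\ge2\sqrt T-1$. Label the experts by strings in $[\kappa]^\phi$, using every string. The stream has $\phi$ phases.

In each phase, the adversary draws fresh matrices $U_1,\dots,U_\kappa$ and an index $i$ as in Lemma~\ref{lem:gauss}. It teaches one fact, with $A^e=0$ and with $B^e$ equal to the matrix indexed by the digit of $e$ for this phase. It then makes $n$ sweeps through the $M$ rows. The question for a row has every $c^e$ equal to the corresponding standard basis vector. Its answer is that row of $U_i$ plus independent $\mathcal N(0,\sigma^2I)$ noise.

Let $e^*$ be an expert whose digits equal the chosen indices in all phases. The noise in an answer is independent of everything before it. So, on each question, the expected loss of the learner minus that of $e^*$ is the expected squared distance from $p_t$ to the corresponding row of $U_i$. Given the earlier phases, the learner's memory after the fact is a summary of size $S$. Its answers in sweep $j$ are a function of this summary and the first $j$ sweeps. By Lemma~\ref{lem:gauss}, sweep $j$ contributes at least $M/(32(j+1))$. The total is at least
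\[
\frac{\phi M}{32}\sum_{j=1}^n\frac1{j+1}\ge\frac{\phi M}{32}\ln\frac{n+2}2\ge\frac{\phi M\ln T}{64}.
\]
For the second part, let all experts be identical, and use $\lfloor T/M\rfloor$ phases with one sweep each. Each phase contributes at least $M/64$, for a total of at least $T/128$.

It remains to enforce Assumption~\ref{ass:bounded}. It holds if all rows taught and all answers have norm at most $1$. There are at most $2NT$ such vectors. By the chi-square tail bound, each has norm above $1$ with probability at most $\exp(-2D)$. We may assume that $|p_t|\le1$, since projecting the learner's answers only helps it on bounded streams. Its loss is then at most $\sum_t(1+|y_t|)^2$. By Cauchy--Schwarz, the streams that violate the assumption contribute at most $O(T)\sqrt{2NT}\exp(-D)$ to the expected regret. This is below $10^{-3}$ when $c_0$ is large. So some bounded stream has the claimed regret.
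\end{proof}

\subsection{Proof for Theorem \ref{thm:memory}}\label{sec:pfmemory}

Set
\[
m=M-1,\qquad L=(NM)^3,\qquad r=\Big\lfloor\frac m{4\log_2(ML)}\Big\rfloor-1 .
\]
When $c_0$ is large, we have $r=\Omega(M/\log(NM))$, $1\le r\le m/8-1$, $(ML)^{r+1}\le2^{m/4}$ and $N\le2^{m/16}$.

Each expert $e$ receives a key $w_e\in\R^m$ and a matrix $G_e\in\R^{r\times m}$. All their entries are independent, with laws that depend on the kind of learner.
\begin{itemize}
\item For a learner that stores bits, the entries of $w_e$ are uniform on $\{0,1\}$ and those of $G_e$ are uniform on $\{1,\dots,L\}$.
\item For a learner that stores reals, the entries of $w_e$ are $\mathcal N(0,(NM)^2)$ and those of $G_e$ are $\mathcal N(0,1)$.
\end{itemize}
Let $Z$ be a summary of the keys of size $S$, of the corresponding kind. Define
\[
\mathcal V_e=\big(Z,\ G_1,\dots,G_N,\ (G_fw_f)_{f\ne e}\big).
\]
The conditional law of $w_e$ given $\mathcal V_e$ does not depend on $G_e$. Let $\tau_e$ be the largest total variation distance between $(\mathcal V_e,G_ew_e+a)$ and $(\mathcal V_e,G_ew_e+a')$, over $a,a'\in\{0,1\}^r$.

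\begin{lemma}[Most Answers Are Hidden]\label{lem:hide}
$\sum_e\tau_e\le20S/M$.
\end{lemma}

\begin{proof}
\emph{Affine summaries.} Fix the matrices $G_f$. Let $(NM)^2\Sigma_e$ be the covariance of $w_e$ given $\mathcal V_e$, so that $0\preceq\Sigma_e\preceq I$. Given all the vectors $G_fw_f$, the joint covariance of the keys is $(NM)^2\Pi_0$, where $\Pi_0$ is a block-diagonal projection whose blocks have trace at least $m-r$. Conditioning also on $Z$ replaces $\Pi_0$ by a projection $\Pi\preceq\Pi_0$ with $\tr(\Pi_0-\Pi)\le S$. The matrix $\Sigma_e$ dominates the $e$th diagonal block of $\Pi$. Since $r\le m/8$, at most $4S/m$ experts have $\tr\Sigma_e<5m/8$.

For any other expert, $\Sigma_e$ has $n\ge m/4$ eigenvalues that are at least $1/2$. The matrix $G_e$ is independent of $\Sigma_e$. So $2G_e\Sigma_eG_e^\top$ dominates an $r\times r$ Wishart matrix with $n$ degrees of freedom, whose inverse has mean $I/(n-r-1)\preceq I$. Two Gaussians with covariance $\Sigma$ whose means differ by $x$ are at distance at most $\frac12(x^\top\Sigma^{-1}x)^{1/2}$. Averaged over $G_e$, the distance for such an expert is therefore at most $\sqrt{2r}/(2NM)\le1/N$. In total, $\sum_e\tau_e\le4S/m+1\le20S/M$.

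\emph{Summaries in bits.} Let $\rho$ be the law of $w_e$ given $\mathcal V_e$. Call a key $w$ \emph{heavy} if $\rho(w)>2^{-m/2}$, and \emph{light} otherwise. There are fewer than $2^{m/2}$ heavy keys. Their contribution to $\tau_e$ is at most the probability that $w_e$ is heavy. We bound these probabilities first.

Condition on all the pairs $(G_f,G_fw_f)$. The keys are still independent, and $w_e$ is uniform on its fiber $\{w:G_ew=G_ew_e\}$. There are at most $(ML)^r\le2^{m/4}$ fibers. So $w_e$ lies in a fiber of size below $2^{5m/8}$ with probability at most $2^{-m/8}\le1/N$. For a fixed string $z$, let $X_z$ count the experts whose fiber has size at least $2^{5m/8}$ and whose key would be heavy if $Z$ were $z$. Under our conditioning, $X_z$ is a sum of independent indicators, each of mean at most $2^{-m/8}$. Hence
\[
\E\,2^{mX_z/16}\le(1+2^{-m/16})^N\le4 .
\]
Summing over the $2^S$ strings and using Jensen's inequality gives $\E X_Z\le16(S+2)/m$. The heavy keys therefore contribute at most $16(S+2)/m+1$ to $\sum_e\tau_e$.

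For the light keys, consider shifting one coordinate of $G_ew_e$ by $1$. Let $g$ be the corresponding row of $G_e$, and fix the other rows. The values of the other coordinates split the light keys into at most $(ML)^{r-1}$ cells. Take a cell of $\rho$-mass $\beta$, and let $f(x)$ be the mass of its keys with $\ip gw=x$. With $w,w'$ ranging over the cell,
\[
\E_g\sum_x\big(f(x)-f(x-1)\big)^2=2\sum_{w,w'}\rho(w)\rho(w')\Big(\Pr[\ip g{w-w'}=0]-\Pr[\ip g{w-w'}=1]\Big).
\]
Suppose that $w$ and $w'$ differ in at least two places. Then $\ip g{w-w'}$ is the sum of two independent uniform variables on $L$ consecutive integers and a third independent integer variable. Its probabilities at consecutive integers thus differ by at most $1/L^2$. The remaining pairs have total mass at most $\beta M2^{-m/2}$. So the displayed quantity is at most $2\beta^2/L^2+2\beta M2^{-m/2}$.

At most $ML$ values of $x$ contribute to the sum. By Cauchy--Schwarz,
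\[
\E_g\sum_x|f(x)-f(x-1)|\le\beta\sqrt{2M/L}+\sqrt{2\beta M^2L\,2^{-m/2}} .
\]
Over the cells, $\sum\beta\le1$ and $\sum\sqrt\beta\le(ML)^{(r-1)/2}$. So the total is at most
\[
\sqrt{2M/L}+\sqrt{2M(ML)^r2^{-m/2}}\le3\sqrt{M/L}.
\]
Passing from $a$ to $a'$ takes at most $r$ such shifts. The light keys therefore contribute at most $\frac32r\sqrt{M/L}\le1/N$ to $\tau_e$. In total, $\sum_e\tau_e\le16(S+2)/m+2\le20S/M$, since $S\ge M$ and $M$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
We use only the first of the $D$ coordinates. The stream has $\phi=\lfloor NM/(200S)\rfloor$ phases, each with fresh keys and matrices. It is cut off after $n=\min\{T,\phi r\}$ questions.

A phase begins with one fact, which has $A^e=0$ and sets the state of $e$ to the column $(w_e,1)$. Then come $r$ questions, whose true answers form a uniform vector $y\in\{0,1\}^r$. Each expert is assigned a vector $a_e\in\{0,1\}^r$. In question $i$, with $g$ the $i$th row of $G_e$, the adversary sets
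\[
c^e=\big(-g,\ \ip g{w_e}+a_{e,i}\big).
\]
So expert $e$ answers $a_{e,i}$. In the \emph{null stream}, all the vectors $a_e$ are uniform and independent. \emph{Stream $e$} is the same, except that $a_e=y$ in every phase. Thus stream $e$ has $\OPT=0$.

The \emph{transcript} consists of the learner's memory after each fact, all the questions, and all the true answers. It determines the learner's loss. We compare its law under stream $e$ and under the null stream by making the phases null one at a time, from first to last.

Consider the step that changes phase $j$, and condition on the transcript of the earlier phases. These phases are null, so their law does not depend on $e$. The learner's memory after the fact of phase $j$ is a summary $Z$ of the new keys. Given $y$ and the vectors $a_f$ for $f\ne e$, the transcript of phase $j$ is a function of $(\mathcal V_e,G_ew_e+a_e)$. The later transcript is obtained from it by the same random process in both cases. So this step changes the law by at most $\tau_e$ in total variation. By Lemma~\ref{lem:hide}, the distance between stream $e$ and the null stream, averaged over $e$, is at most $20\phi S/(NM)\le1/10$.

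We may assume that the learner answers in $[0,1]$, so its loss lies in $[0,n]$. In the null stream each true answer is a fair bit, independent of everything the learner has seen, and the expected loss is at least $n/4$. For a uniformly random $e$, the expected loss on stream $e$ is therefore at least $(1/4-1/10)n$.

All answers are $0$ or $1$. There are polynomially many states and vectors $c^e$, and their second moments are polynomial in $NM$. By Markov's inequality, Assumption~\ref{ass:bounded} fails with probability at most $1/100$ when $c_0$ is large. Hence some bounded stream with $\OPT=0$ has expected loss at least $n/8$. Since $\phi r=\Omega(NM^2/(S\log(NM)))$, the theorem follows.
\end{proof}

\newpage
\end{document}
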